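\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\xhdr}[1]{\medskip\noindent\textbf{#1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbf{P}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bhxi}{\widehat{\boldsymbol{\xi}}}
\newcommand{\btxi}{\widetilde{\boldsymbol{\xi}}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bsrho}{\boldsymbol{\rho}^\star}
\newcommand{\bhrho}{\widehat{\boldsymbol{\rho}}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\hxi}{\widehat{\xi}}
\newcommand{\hrho}{\widehat{\rho}}
\newcommand{\srho}{\rho^\star}
\newcommand{\zb}{\bar{\zeta}}
\newcommand{\tg}{\widetilde{\gamma}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\RP}{\mathcal{R}^{\mathrm{Poi}}}
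\newcommand{\RA}{\mathcal{R}^{\mathrm{all}}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\logit}{logit}

\title{Learning to Crawl with Logarithmic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A web crawler has to divide a limited bandwidth among pages which change at unknown Poisson rates, and a visit tells it only whether the page has changed. For this problem, \citet{upadhyay} proved that explore-and-commit has regret $O(\sqrt T)$ against the best Poisson policy, with a constant which is exponential in the number of pages per unit of bandwidth. In this paper, we give an anytime algorithm whose regret is $O(\log T)$ for all change rates outside an explicit set of measure zero, and $O(\sqrt T)$ in the worst case with a constant which does not grow with the number of pages. A variant attains $O(h(T)\log T)$ on every instance, where $h$ may diverge arbitrarily slowly. Next, we show that all three rates are optimal for phased Poisson learners which pay a constant for each phase. Finally, we replace the benchmark by the best of \emph{all} policies which respect the bandwidth. Logarithmic regret remains attainable, while the minimax rate becomes $\Theta(T^{2/3}/\log^{4/3}T)$.
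\end{abstract}

\section{Introduction}

A search engine answers queries from stored copies of webpages, and it can afford to download only so many new copies per day. \citet{cho-effective} modelled the changes to the pages as Poisson processes and studied the best periodic schedule when their rates are known. \citet{azar} showed how to compute the best \emph{Poisson policy}, which visits each page according to its own Poisson clock. Both solutions abandon the pages which change too quickly for their importance. This makes learning difficult, because a page which has been abandoned by mistake produces no data to correct the mistake.

\citet{upadhyay} formulated the problem with unknown rates as one of regret minimisation. Their main theorem bounds the regret of explore-and-commit by $O(\sqrt T)$. For $m$ pages, bandwidth $R$ and change rates at most $\xi_{\max}$, the bound contains the factor $e^{\xi_{\max}m/R}$. They asked whether strategies with several phases can do better, and they explained why their analysis does not carry over to periodic policies.

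To our knowledge, theirs is still the best regret bound for this model. \citet{avrachenkov} give online estimators of a change rate, with rates of convergence, and \citet{kolobov-staying} learn schedules for a harmonic objective. \citet{busafekete} treat noisy change signals when the change rates are known. \citet{kolobov-sync} obtain regret $O(T^{2/3})$ against periodic policies. Their model allows adversarial costs, but it imposes a positive lower bound on all refresh rates, so that no page is ever abandoned.

We show that the difficulty of an instance is governed by its \emph{margin} $\gamma$, which measures how close a page comes to the threshold of being abandoned. The margin is positive for almost all change rates. We obtain the following rates.
\begin{center}
\begin{tabular}{lccc}
\hline
Benchmark & margin $\gamma>0$ & every instance & worst case\\
\hline
Poisson, \citet{upadhyay} & $\sqrt T$ & $\sqrt T$ & $\sqrt T$\\
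Poisson, this paper & $\gamma^{-2}\log T$ & $h(T)\log T$ & $\sqrt T$, uniformly in $m$\\
All policies, this paper & $\gamma^{-2}\log T$ & $h(T)\log T$ & $T^{2/3}/\log^{4/3}T$\\
\hline
\end{tabular}
\end{center}

Several of our tools are borrowed. The estimators are the moment estimators of \citet{cho-estimating} and \citet{avrachenkov}. The sensitivity analysis adapts the self-bounding argument of \citet[Lemma 4]{upadhyay}. Plugging in estimates over periods of doubling length is standard (see \citealp{ankirchner}, for a recent example with Poisson data), and so is letting the data decide how long to explore \citep{garivier}. The lower bounds use the change of measure of \citet{lai}, together with the idea of bounding information by regret. \citet{broder} used that idea in dynamic pricing, where a similar split between $\log T$ and $\sqrt T$ occurs.

Section~\ref{sec:formulation} defines the model and the two benchmarks, and Section~\ref{sec:policy} introduces the margin. Section~\ref{sec:estimation} relates the accuracy of the estimates to the loss of utility. The algorithm and the main theorem are in Section~\ref{sec:etr}, and the lower bounds are in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} lists what remains open. The lemmas are proved in the appendix.

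\section{Problem Formulation}\label{sec:formulation}

Page $i\in[m]$ changes according to a Poisson process of unknown rate $\xi_i\in[\xi_{\min},\xi_{\max}]$ and is requested according to a Poisson process of known rate $\zeta_i>0$. All these processes are independent, and the cache is empty at time $0$. We choose the unit of time so that $\xi_{\max}=1$, and write
\[
a=\xi_{\min}>0,\qquad \Xi=[a,1]^m,\qquad \zb=\frac1m\sum_i\zeta_i,\qquad \zeta_{\max}=\max_i\zeta_i .
\]
A refresh of page $i$, made at time $w$ after the previous one, returns one bit, which reads ``unchanged'' with probability $e^{-\xi_iw}$. The first refresh of a page returns nothing.

A policy $\pi$ selects the time and the page of each refresh as a measurable function of the earlier bits and of its internal randomness. It is \emph{admissible} if, for every $\bxi\in\Xi$, it makes at most $Rw$ refreshes in expectation in each interval of length $w$. This is the bandwidth constraint of \citet{upadhyay}. Let $A_i(t)$ be the time since page $i$ was last refreshed, with $A_i(t)=\infty$ before the first refresh. The expected number of requests served fresh, divided by $m$, is
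\[
U(T,\pi;\bxi)=\frac1m\sum_i\E V_i,\qquad V_i=\zeta_i\int_0^Te^{-\xi_iA_i(t)}\,dt .
\]

Let $\Delta_R=\{\brho\in[0,\infty)^m:\sum_i\rho_i=R\}$. A vector $\brho\in\Delta_R$ can be followed in two ways. With \emph{Poisson timing}, page $i$ is refreshed by a Poisson clock of rate $\rho_i$. With \emph{periodic timing}, it is refreshed every $1/\rho_i$ units of time, starting from a uniformly random offset in $[0,1/\rho_i)$. Both are admissible. So is any succession of such segments, provided that the rates and the length of each segment are fixed when it begins.

We consider two notions of regret:
\begin{align*}
\RP(T,\pi;\bxi)&=\max_{\brho\in\Delta_R}U(T,\brho\text{ with Poisson timing};\bxi)-U(T,\pi;\bxi),\\
\RA(T,\pi;\bxi)&=\sup_{\pi'\text{ admissible}}U(T,\pi';\bxi)-U(T,\pi;\bxi).
\end{align*}
The first is the regret of \citet{upadhyay}. Periodic timing has a higher long-run utility than Poisson timing at the same rates, so a learner could lower $\RP$ just by changing its timing. We do not use this loophole. In the \emph{Poisson setting}, we measure $\RP$ and our learners use Poisson timing only. In the \emph{periodic setting}, we measure $\RA$ and any admissible learner is allowed. We write $\Reg$ for the regret of the setting at hand. Statements which name no setting hold in both.

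\section{Optimal Policies and the Margin}\label{sec:policy}

In this section, we reduce both benchmarks to one concave program and study how its solution depends on $\bxi$.

\subsection{Utility and the Optimal Rates}

Define
\[
\phi(x)=\frac{x}{1+x},\quad\alpha=2\quad\text{(Poisson)},\qquad\qquad
\phi(x)=x(1-e^{-1/x}),\quad\alpha=1\quad\text{(periodic)}.
\]
In both cases $\phi$ is increasing and strictly concave, with $\phi(0)=0$, $\phi'(0)=1$ and $\phi<1$. Put
\[
f_i(\rho;\xi_i)=\zeta_i\phi(\rho/\xi_i),\qquad F(\brho;\bxi)=\sum_if_i(\rho_i;\xi_i).
\]
Primes on $f_i$ denote derivatives in $\rho$, and we omit the argument $\bxi$ when it is the true vector. Let $\bsrho(\bxi)$ be the unique maximiser of $F$ on $\Delta_R$, and let $F^\star$ be the maximum.

Write $v_i=f_i'(0)=\zeta_i/\xi_i$. By the optimality conditions, there is a \emph{price} $\lambda=\lambda(\bxi)>0$ such that $f_i'(\srho_i)=\lambda$ if $\srho_i>0$, and $v_i\le\lambda$ if $\srho_i=0$. Hence the convex function
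\[
\ell_i(x;\bxi)=f_i(\srho_i)+\lambda(x-\srho_i)-f_i(x)
\]
is non-negative on $[0,\infty)$ and vanishes only at $\srho_i$. For $\brho\in\Delta_R$ we have $F^\star-F(\brho)=\sum_i\ell_i(\rho_i)$.

\begin{lem}\label{lem:utility}
(i) Suppose that page $i$ is refreshed at rate $\rho$ for time $s$, with the timing of the setting, where $\rho$ and $s$ are fixed at the start of the segment. Conditionally on the past, the segment contributes at least $sf_i(\rho)-\zeta_i/a$ to $V_i$ in expectation.

(ii) The benchmark in the definition of $\Reg$ lies between $TF^\star/m-\zb/a$ and $TF^\star/m$.
\end{lem}

\subsection{Stability of the Price}

Define the \emph{gap} of page $i$ and the \emph{margin} of the instance by
\[
g_i(\bxi)=\log\frac{v_i}{\lambda},\qquad \gamma(\bxi)=\min\Big\{1,\min_i|g_i(\bxi)|\Big\}.
\]
Page $i$ is \emph{active}, meaning $\srho_i>0$, exactly when $g_i>0$. For an estimate $\bhxi\in\Xi$ we write
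\[
\varepsilon_i=|\log(\hxi_i/\xi_i)|,\qquad d(\bhxi,\bxi)=\max_i\varepsilon_i,\qquad\bhrho=\bsrho(\bhxi).
\]

\begin{lem}\label{lem:price}
(i) For all $\rho\ge0$, $|\log f_i'(\rho;\hxi_i)-\log f_i'(\rho;\xi_i)|\le\varepsilon_i$.

(ii) With respect to $d$, the function $\log\lambda$ is $1$-Lipschitz, and $g_i$ and $\gamma$ are $2$-Lipschitz.

(iii) The set $\{\bxi:\gamma(\bxi)=0\}$ has Lebesgue measure zero.
\end{lem}

An estimate within $\gamma/4$ of the truth therefore identifies the active pages. We show next that, from this point on, the refreshes made for the sake of freshness supply all the data that is needed.

\section{Parameter Estimation and Sensitivity Analysis in Relative Error}\label{sec:estimation}

Consider one page of change rate $\xi$ which is refreshed at rate $\rho>0$ for time $s$. Between two successive refreshes, the page stays unchanged with probability $p=\rho/(\rho+\xi)$ under Poisson timing, and $p=e^{-u}$ under periodic timing, where $u=\xi/\rho$. The quantity $I=\rho p(1-p)$ acts as a rate of information. Using $1-e^{-u}\ge u/(1+u)$, we have
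\begin{equation}\label{eq:info}
I=\xi p^2\quad\text{(Poisson timing)},\qquad I\ge\frac{\xi e^{-u}}{1+u}\quad\text{(periodic timing)}.
\end{equation}

Let $\widehat p$ be the fraction of ``unchanged'' bits among the first $N=\lfloor\rho s/2\rfloor$ intervals between refreshes that lie inside the segment. We find the change rate in $[0,\infty]$ for which $p=\widehat p$, and obtain $\hxi$ by clipping it to a given closed subinterval of $[a,1]$. If $N=0$, or if fewer than $N$ intervals are available, $\hxi$ is the left end of that subinterval.

\begin{lem}\label{lem:estimation}
If the clipping interval contains $\xi$, then $\varepsilon=|\log(\hxi/\xi)|$ satisfies
\[
\prob(\varepsilon\ge x)\le3e^{-sIx^2/22}\quad(0<x\le1),\qquad \E\min\{1,\varepsilon\}^2\le\frac{66}{sI}.
\]
\end{lem}

The next lemma bounds the loss $\err(\bhxi)=F^\star-F(\bhrho;\bxi)$ caused by acting on an estimate. Let $b_i=|f_i(\srho_i;\xi_i)-f_i(\hrho_i;\xi_i)|$.

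\begin{lem}\label{lem:sensitivity}
For all $\bxi,\bhxi\in\Xi$,
\[
\err(\bhxi)\le4\sum_{i:\,\hrho_i\ne\srho_i}\zeta_i\min\{1,\varepsilon_i\}^{\alpha}.
\]
If $d(\bhxi,\bxi)\le1$, then also $\err(\bhxi)\le2\sum_i\varepsilon_ib_i$.
\end{lem}

In the periodic setting this bound is only linear. The reason, noted by \citet{upadhyay}, is that the curvature of $f_i$ vanishes at $\rho=0$. A positive margin keeps the active pages away from that point, and we then get the same guarantee in both settings. A \emph{box} is a product of closed subintervals of $[a,1]$.

\begin{lem}\label{lem:refine}
Suppose that $\gamma=\gamma(\bxi)>0$. Let $\cB$ be a box which contains $\bxi$ and whose points are all within distance $\gamma/4$ of $\bxi$. Follow $\bsrho(\bxi^0)$ for time $s$, for some $\bxi^0\in\cB$. Let $\bhxi$ be the resulting estimate clipped to $\cB$, where pages with rate zero keep their value from $\bxi^0$. Then, for a universal constant $C$,
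\[
\E\,\err(\bhxi)\le\frac{Cm\zb}{a\gamma^2s}.
\]
\end{lem}

\section{Explore-Then-Refine Algorithm}\label{sec:etr}

In this section, we present the explore-then-refine (ETR) algorithm. It runs in independent epochs. Each epoch explores briefly and then exploits for a time which is \emph{exponential} in the strength of the evidence that the active pages have been identified.

\xhdr{Exploring in groups} If all pages share the bandwidth, a page has nearly always changed by the time it is revisited. This causes the exponential factor in the earlier bound. We explore a few pages at a time instead. Let
\[
r=\min\{1,R\},\qquad J=\Big\lceil\frac{m}{\lfloor R/r\rfloor}\Big\rceil,\qquad
B=\frac{J}{ar^2}\min\Big\{\zb,\frac{R\zeta_{\max}}{ma}\Big\}.
\]
Since $\max\{1,mr/R\}\le J\le1+2mr/R$, we have
\begin{equation}\label{eq:B}
\frac{\zb}{a}\le B\le\min\Big\{\frac{3\zeta_{\max}}{a^2r^2},\ \frac{2\zb}{a}\Big(1+\frac mR\Big)^3\Big\}.
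\end{equation}

Split the pages into $J$ groups of at most $\lfloor R/r\rfloor$ pages. In a \emph{sweep of size $n$}, each group in turn shares the whole bandwidth equally, with Poisson timing, for time $88n/(ar^2)$. The sweep returns the estimate $\btxi$, clipped to $\Xi$. Every page is refreshed at rate at least $r$ during its turn, so $I\ge ar^2/4$ by \eqref{eq:info}. By Lemma~\ref{lem:estimation}, the errors $Z_i=\min\{1,|\log(\widetilde\xi_i/\xi_i)|\}$ satisfy
\begin{equation}\label{eq:sweep}
\prob(Z_i\ge x)\le3e^{-nx^2}\qquad\text{for all }x>0.
\end{equation}
We write $Z=\max_iZ_i$, and $\cB(x)$ for the box of points of $\Xi$ within distance $x$ of $\btxi$.

\xhdr{The algorithm} In epoch $j=0,1,2,\dots$, ETR sets $n=2^j$ and does the following.
\begin{enumerate}
\item Make a sweep of size $n$. Set $\bhxi^{\,0}=\btxi$, $\tg=\gamma(\btxi)$ and
\[
L_n=\frac B{\zb}\,n^{1+\alpha/2},\qquad K=\max\Big\{0,\Big\lfloor\frac{n\tg^2}{512}-\log_2m\Big\rfloor\Big\}.
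\]
\item For $k=0,\dots,K$, run \emph{block} $k$: follow $\bsrho(\bhxi^{\,k})$ for time $2^kL_n$, with the timing of the setting. Let $\bhxi^{\,k+1}$ be the estimate from this block, clipped to $\cB(\tg/16)$. Pages with rate zero keep their value.
\end{enumerate}
The algorithm is told neither the horizon nor the margin.

\begin{thm}\label{thm:main}
There is a universal constant $C$ such that, for all $T>0$ and $\bxi\in\Xi$, ETR satisfies
\begin{align*}
\RP(T,\mathrm{ETR};\bxi)&\le C\min\Big\{\frac{B\log(2m(1+aT))}{\gamma(\bxi)^2},\ \sqrt{B\zb T}\Big\}&&\text{in the Poisson setting,}\\
\RA(T,\mathrm{ETR};\bxi)&\le C\min\Big\{\frac{B\log(2m(1+aT))}{\gamma(\bxi)^2},\ B^{1/3}(\zb T)^{2/3}\Big\}&&\text{in the periodic setting.}
\end{align*}
\end{thm}

\begin{proof}
In this proof, $C$ denotes universal constants. We charge a sweep its duration times $F^\star/m$, and we charge block $k$ the amount $2^kL_n\err(\bhxi^{\,k})/m+\zb/a$. Let $\Gamma_j$ be the total charge of epoch $j$. By Lemma~\ref{lem:utility}, which also applies to a block cut short at $T$, the regret is at most the expected charge of the epochs that begin before $T$.

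The estimates of an epoch depend only on its own randomisation and on changes which occur after it begins. Its charge and its length are therefore independent of the past, and
\begin{equation}\label{eq:epochs}
\Reg\le\sum_{j\ge0}\E[\Gamma_j]\;\prob(\text{epoch $j$ begins before }T).
\end{equation}

\emph{Step 1: $\E\Gamma_j\le CBn$.} Since $F^\star\le\min\{m\zb,R\zeta_{\max}/a\}$, the sweep is charged at most $88Bn$. The terms $\zb/a$ add up to at most $(K+1)B\le2Bn$. By \eqref{eq:sweep} we have $\E Z_i^2\le3/n$. Lemma~\ref{lem:sensitivity} then bounds the remaining expected charge of block $0$ by $4\zb L_n(3/n)^{\alpha/2}\le12Bn$. For the blocks $1,\dots,K$ we may assume $K\ge1$, so that $\tg>0$. We distinguish two outcomes of the sweep.

Suppose that $Z\le\tg/16$. Then $\bxi\in\cB(\tg/16)$, and $\gamma\ge7\tg/8$ by Lemma~\ref{lem:price}. All points of the box are within $\tg/8\le\gamma/4$ of $\bxi$. We apply Lemma~\ref{lem:refine} to block $k-1$, conditionally on its past. Given the sweep,
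\[
\sum_{k=1}^K2^kL_n\frac{\E\,\err(\bhxi^{\,k})}{m}\le\sum_{k=1}^K2^kL_n\frac{C\zb}{a\tg^2\,2^{k-1}L_n}\le\frac{2CBK}{\tg^2}\le CBn .
\]

Suppose instead that $Z>\tg/16$. Every point of the box then has $\min\{1,\varepsilon_i\}\le2Z$ for all $i$. By Lemma~\ref{lem:sensitivity}, $\err/m\le16\zb Z^\alpha$ in every block. The total length of the blocks is at most $2^{K+1}L_n\le(2L_n/m)e^{nZ^2/2}$. This outcome therefore contributes at most
\[
32\zb L_n\cdot\frac1m\sum_i\E\big[Z_i^\alpha e^{nZ_i^2/2}\big]\le C\zb L_nn^{-\alpha/2}=CBn .
\]
Here we used that $W=nZ_i^2$ has $\prob(W\ge y)\le3e^{-y}$, which gives $\E[W^{\alpha/2}e^{W/2}]\le C$.

\emph{Step 2: the worst case.} Put $t=\zb T/B$. If $t\le1$, then $\Reg\le\zb T=Bt\le Bt^{2/(2+\alpha)}$. Suppose that $t>1$. Epoch $j\ge1$ can begin before $T$ only if $L_{2^{j-1}}\le T$, that is, only if $2^{j-1}\le t^{2/(2+\alpha)}$. Hence \eqref{eq:epochs} gives $\Reg\le CBt^{2/(2+\alpha)}$, which is the second term of each minimum.

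\emph{Step 3: positive margin.} Let $j_0$ be the smallest integer with
\[
2^{j_0}\ge2048\,\gamma^{-2}\log_2(2m(1+t)).
\]
In an epoch $j\ge j_0$, we have $\prob(Z\ge\gamma/4)\le3me^{-n\gamma^2/16}\le1/4$. If $Z<\gamma/4$, then $\tg\ge\gamma/2$ and so $K\ge\log_2(1+t)$. In that case the epoch lasts at least $(1+t)B/\zb>T$. By independence, epoch $j_0+l$ begins before $T$ with probability at most $4^{-l}$. Thus \eqref{eq:epochs} gives $\Reg\le CB2^{j_0}$. It remains to note that $t\le aT$ by \eqref{eq:B}.
\end{proof}

\xhdr{Comparison with explore-and-commit} In our units, the optimised bound in Theorem 1 of \citet{upadhyay} is
\[
\frac{\sqrt2\,\zb}{a}\;e^{m/R}\sqrt{\frac Rm\,T\log\frac{2m}\delta},
\]
and it holds on an event of probability $1-\delta$. Theorem~\ref{thm:main} bounds the unconditional expectation. By \eqref{eq:B},
\[
\sqrt{B\zb T}\le\min\Big\{\frac{\sqrt3\,\zeta_{\max}}{a\min\{1,R\}}\sqrt T,\ \ \zb\Big(1+\frac mR\Big)^{3/2}\sqrt{\frac{2T}a}\Big\}.
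\]
The first expression does not depend on $m$. The second shows that our worst-case bound never exceeds the earlier one by more than a universal factor.

\xhdr{Instances with margin zero} These can be handled by abandoning the pages whose estimated gap is small. The resulting guarantee is not uniform in $\bxi$.

\begin{thm}\label{thm:every}
Let $h:[1,\infty)\to[1,\infty)$ be non-decreasing and unbounded. In each setting, there is an anytime learner with $\Reg=O(h(T)\log T)$ for every $\bxi\in\Xi$.
\end{thm}

\begin{proof}
We modify epoch $j$ of ETR. Let $\tau=h(n)^{-1/2}$. After the sweep, keep the pages with $g_i(\btxi)>\tau$, or all pages if there is no such page. Run the blocks with $L_n=1$, $K=\lfloor n\tau^2/512\rfloor$ and the box $\cB(\tau/16)$, optimising the rates over the kept pages only.

Fix $\bxi$, and let $\gamma_+$ be the minimum of $1$ and the positive gaps. All but finitely many epochs have $\tau\le\gamma_+/2$. Consider such an epoch. If $Z\le\tau/16$, Lemma~\ref{lem:price} shows that the kept pages are exactly the active ones. The instance formed by these pages has the same optimum and the same price, and its margin is $\gamma_+$. By Lemma~\ref{lem:refine}, each block then has expected charge $O(1)$. The event $Z>\tau/16$ has probability at most $3me^{-n\tau^2/256}$, and the blocks last at most $2e^{n\tau^2/512}$ in total, so this event contributes $O(1)$. Hence $\E\Gamma_j=O(2^j)$.

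The lengths of the epochs are now deterministic. If epoch $j\ge1$ begins before $T$, then the previous epoch has $n\le T$ and $2^K\le T$. Therefore $2^{j-1}\le512\,h(T)(1+\log_2T)$, and \eqref{eq:epochs} gives the claim.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now show that the dependence on $T$ in these results is necessary. In this section, the constants $c,C>0$ may depend on $m$, $R$, $a$ and $\bzeta$.

A \emph{phased Poisson learner} follows rates $\brho(t)\in\Delta_R$ with Poisson timing, and changes them only at stopping times of its history. Let $S(T)$ be the expected number of phases begun before $T$. A learner which switches after every refresh can imitate a round-robin schedule, which reopens the loophole of Section~\ref{sec:formulation}. We therefore charge a constant for each phase, and define
\[
Q(T;\bxi)=\RP+\frac{3\zb}{a}S(T)\quad\text{(Poisson)},\qquad Q(T;\bxi)=\RA+\frac{\zb}{a}\quad\text{(periodic)}.
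\]
An epoch of either algorithm of Section~\ref{sec:etr} has at most $J+1+n$ phases. The proofs of Theorems~\ref{thm:main} and~\ref{thm:every} thus give the same rates for $Q$. In the periodic setting, the learner is any admissible policy and there is no charge for switching.

Call page $i$ \emph{doubtful} at $\bxi$ if $v_i\le\lambda<\zeta_i/a$. Such a page is inactive, but it would be active if its change rate were low enough.

\begin{lem}\label{lem:twopoint}
Let page $i$ be doubtful at $\bxi$. Obtain $\bxi'$ from $\bxi$ by replacing $\xi_i$ with $e^{-\theta}\xi_i\ge a$, where $\theta>|g_i(\bxi)|$. In the periodic setting, assume also that $\theta\le3|g_i(\bxi)|$. Then $\srho_i(\bxi')>0$, and for every $0<x<\srho_i(\bxi')$,
\[
Q(T;\bxi)+Q(T;\bxi')\ge cT\min\{\ell_i(x;\bxi),\ell_i(x;\bxi')\}\,e^{-C\psi(\theta)Q(T;\bxi)},
\]
where $\psi(\theta)=\theta^2$ in the Poisson setting and $\psi(\theta)=\theta^2\max\{2,\log(1/\theta)\}^2$ in the periodic setting.
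\end{lem}

\subsection{Fixed Instances}

\begin{thm}\label{thm:loglower}
Suppose that a learner has $Q=o(\sqrt T)$ on every instance with positive margin, and let page $i$ be doubtful at $\bxi$. If $g_i<0$, then
\[
\liminf_{T\to\infty}\frac{Q(T;\bxi)}{\log T}\ge\frac{c}{\psi(|g_i|)}.
\]
In the Poisson setting, if $g_i=0$, then $Q(T;\bxi)/\log T\to\infty$.
\end{thm}

\begin{proof}
First, $\bxi'$ has positive margin for all but finitely many of the permitted $\theta$. Indeed, $g_i(\bxi')>0$. If $g_j(\bxi')=0$ for some $j\ne i$, then $\lambda(\bxi')=v_j$. This determines the rates of all pages other than $i$, and hence the rate $\rho>0$ of page $i$. The function $f_i'(\rho;\cdot)$ is analytic and not constant on $(0,\infty)$, so it takes the value $v_j$ at finitely many points of $[a,1]$.

Fix a $\theta$ for which $\gamma(\bxi')>0$, and take $x=\srho_i(\bxi')/2$ in Lemma~\ref{lem:twopoint}. Suppose that $Q(T;\bxi)\le\log T/(2C\psi(\theta))$ for arbitrarily large $T$. For these $T$ the lemma gives $Q(T;\bxi')=\Omega(\sqrt T)$, contrary to the assumption. The limit inferior is therefore at least $1/(2C\psi(\theta))$. Both claims follow on letting $\theta$ decrease to $|g_i|$.
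\end{proof}

When a doubtful page attains the margin, the rate $\gamma^{-2}\log T$ is thus optimal in the Poisson setting. It is optimal up to a factor of order $\log^2(1/\gamma)$ in the periodic setting. In the Poisson setting, the factor $h(T)$ in Theorem~\ref{thm:every} cannot be dropped from the bound on $Q$.

\subsection{The Worst Case}

From here on the learner may know $T$. The next theorem applies, for example, to $m=2$, $R=1$, $a=1/2$, $\bzeta=(1,1/4)$ and $\bxi=(1,1)$, where $\bsrho=(1,0)$ and $\lambda=v_2=1/4$.

\begin{thm}\label{thm:sqrt}
In the Poisson setting, suppose that some instance $\bxi$ has a doubtful page $i$ with $g_i=0$. Then, for all large $T$, every phased Poisson learner has $Q\ge c\sqrt T$ on some instance. In particular, a learner with $S(T)=o(\sqrt T)$ uniformly on $\Xi$ has worst-case regret $\RP=\Omega(\sqrt T)$.
\end{thm}

\begin{proof}
Take $\theta=T^{-1/4}$. We claim that $\srho_i(\bxi')\ge c\theta$. In this setting the optimality conditions read $\srho_j=(\sqrt{\zeta_j\xi_j/\lambda}-\xi_j)_+$. If $\lambda(\bxi')\le e^{\theta/2}\lambda(\bxi)$, they give $\srho_i(\bxi')\ge a(e^{\theta/4}-1)$. Otherwise they give $\srho_j(\bxi')\le e^{-\theta/4}\srho_j(\bxi)$ for all $j\ne i$, so that $\srho_i(\bxi')\ge(1-e^{-\theta/4})R$. This proves the claim.

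Since $-f_i''\ge c$ on $[0,R]$, both values of $\ell_i$ at $x=\srho_i(\bxi')/2$ are at least $c\theta^2$. Lemma~\ref{lem:twopoint} becomes
\[
Q(T;\bxi)+Q(T;\bxi')\ge c\sqrt T\exp\big(-CQ(T;\bxi)/\sqrt T\big).
\]
Either $Q(T;\bxi)\ge\sqrt T$, or the right-hand side is at least $ce^{-C}\sqrt T$.
\end{proof}

Against the best of all policies, $\sqrt T$ is out of reach. The lack of curvature observed by \citet{upadhyay} is therefore a real obstacle.

\begin{thm}\label{thm:minimax}
Let $M_T=T^{2/3}/\log^{4/3}T$, and let $T$ be large.

(i) For $m=3$, $R=1$, $a=1/2$ and $\bzeta=(1,\frac15,\frac15)$, every admissible policy has $\sup_{\bxi}\RA\ge cM_T$.

(ii) For all $m$, $R$, $a$ and $\bzeta$, some admissible policy has $\sup_{\bxi}\RA\le CM_T$.
\end{thm}

\begin{proof}
Part (ii) is proved in Appendix~\ref{app:sharp}. For (i), we let two almost identical pages compete for a small remainder of the bandwidth. Recall that $\phi'(1/u)=1-(1+u)e^{-u}$. Put $\delta=(T\log T)^{-1/3}$, and let $x_\delta$ solve $\phi'(x_\delta)=e^{-\delta}$, so that $x_\delta\to0$. Set
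\[
\xi_2=e^{-2\delta},\qquad\xi_3=1,\qquad\lambda=e^\delta/5,\qquad\rho_2=\xi_2x_\delta .
\]
We have $f_1'(1;\frac12)=2-3e^{-1/2}<\frac15<1-2e^{-1}=f_1'(1;1)$. By continuity, for large $T$ there is $\xi_1\in(\frac12,1)$ with $f_1'(1-\rho_2;\xi_1)=\lambda$. The optimality conditions give $\bsrho(\bxi)=(1-\rho_2,\rho_2,0)$, with price $\lambda$ and $g_3=-\delta$.

We apply Lemma~\ref{lem:twopoint} to page $3$ with $\theta=3\delta$. Under $\bxi'$, a price of $e^{2\delta}/5$ or more would give page $1$ a rate below $1-\rho_2$, page $2$ the rate $0$, and page $3$ a rate of at most $e^{-3\delta}x_\delta<\rho_2$. These add up to less than $R$, so $\lambda(\bxi')<e^{2\delta}/5$.

For $0<y\le1/\log T$, the number $u=\xi_3'/y$ is at least $\frac12\log T$, and so $(1+u)e^{-u}=o(\delta)$. Hence $f_3'(y;\xi_3')\ge e^{5\delta/2}/5\ge\lambda(\bxi')+\delta/10$ for all such $y$. With $x=1/(2\log T)$, this gives $x<\srho_3(\bxi')$ and $\ell_3(x;\bxi')\ge\delta x/10$. We also have $\ell_3(x;\bxi)\ge(\lambda-v_3)x\ge\delta x/5$.

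Finally, $T\delta x=M_T/2$ and $\psi(3\delta)\le C/M_T$. The lemma yields
\[
Q(T;\bxi)+Q(T;\bxi')\ge cM_T\exp\big(-CQ(T;\bxi)/M_T\big),
\]
and we conclude as in Theorem~\ref{thm:sqrt}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that a crawler needs deliberate exploration only to decide which pages to abandon. This lowers the regret from $\sqrt T$ to $\log T$ on almost every instance, even against the best admissible policy. It also answers the question of \citet{upadhyay} for learners with $o(\sqrt T)$ phases: they can be nearly logarithmic on each instance, but they cannot beat $\sqrt T$ uniformly.

Some questions remain. Our Poisson lower bounds include a charge for each phase, and they say nothing about learners which switch very often at no cost. The logarithmic lower bound requires a doubtful page. The upper bound depends on the smallest gap, and exploring each page according to its own gap may give a better constant. It would also be interesting to know whether the two regimes persist for other recovery curves, such as those of recharging bandits \citep{kleinberg}.

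\appendix

\section{Proof of Lemma~\ref{lem:utility}}

(i) Suppose that page $i$ has Poisson rate $\rho$ between two bounded stopping times $\sigma\le\sigma'$. For $\beta>0$, let $Y(t)=e^{-\beta A_i(t)}\in[0,1]$. This process decays at rate $\beta$ and jumps to $1$ at rate $\rho$. Hence $Y(t)-\int_\sigma^t(\rho-(\rho+\beta)Y)\,ds$ is a martingale up to $\sigma'$. With $\E_\sigma$ denoting expectation given the history at $\sigma$, optional stopping gives
\begin{equation}\label{eq:dynkin}
\E_\sigma\int_\sigma^{\sigma'}\Big(Y(t)-\frac{\rho}{\rho+\beta}\Big)dt=\frac{Y(\sigma)-\E_\sigma Y(\sigma')}{\rho+\beta}.
\end{equation}
Taking $\beta=\xi_i$ proves the claim for Poisson timing.

For periodic timing with $\rho>0$, we have $f_i(\rho)=\zeta_i\rho\int_0^{1/\rho}e^{-\xi_iy}dy$. At time $t$ into the segment, the age of the page has density $\rho$ on $[0,\min\{t,1/\rho\}]$. The total shortfall is therefore at most
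\[
\zeta_i\int_0^{1/\rho}\!\!\int_t^{1/\rho}\rho e^{-\xi_iy}\,dy\,dt=\zeta_i\rho\int_0^{1/\rho}ye^{-\xi_iy}\,dy\le\frac{\zeta_i}{\xi_i}.
\]

(ii) The lower bound follows from (i) applied to $\bsrho$. In the Poisson setting, the upper bound follows from \eqref{eq:dynkin} and $Y(0)=0$.

In the periodic setting, consider any admissible policy. Let $N_i$ be the number of refreshes of page $i$ up to $T$. Let $w_1,\dots,w_{N_i}$ be the times from each of them to the next one, or to $T$ for the last. By concavity,
\begin{equation}\label{eq:jensen}
V_i=v_i\sum_k(1-e^{-\xi_iw_k})\le Tf_i(N_i/T).
\end{equation}
Since $\sum_i\E N_i\le RT$, we obtain
\begin{equation}\label{eq:dual}
TF^\star-mU\ge\sum_i\E\big[T(f_i(\srho_i)-\lambda\srho_i)+\lambda N_i-V_i\big].
\end{equation}
By \eqref{eq:jensen}, the $i$th bracket is at least $T\ell_i(N_i/T)\ge0$. \qed

\section{Proof of Lemma~\ref{lem:price}}

(i) With $x=\rho/\xi_i$, the derivative of $\log f_i'$ with respect to $\log\xi_i$ is $-1-x\phi''(x)/\phi'(x)$. In the Poisson setting, $-x\phi''/\phi'=2x/(1+x)$. In the periodic setting, with $u=1/x$,
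\begin{equation}\label{eq:derivs}
\phi'(x)=1-(1+u)e^{-u},\qquad-\phi''(x)=u^3e^{-u},
\end{equation}
so that $-x\phi''/\phi'=u^2/(e^u-1-u)$. Both expressions lie in $[0,2]$, and the derivative lies in $[-1,1]$.

(ii) Both $\bhrho$ and $\bsrho$ sum to $R$, so some $i$ has $\hrho_i>0$ and $\hrho_i\ge\srho_i$. For this $i$,
\[
\lambda(\bhxi)=f_i'(\hrho_i;\hxi_i)\le e^{\varepsilon_i}f_i'(\srho_i;\xi_i)\le e^{\varepsilon_i}\lambda(\bxi).
\]
Exchanging the two vectors gives the reverse bound. The other claims follow because $\log v_i$ is also $1$-Lipschitz.

(iii) If $g_i=0$, then $\srho_i=0$, and $\lambda$ is the price of the instance without page $i$. Thus $\xi_i=\zeta_i/\lambda$ is a continuous function of the other coordinates. The set in question lies in a union of $m$ graphs. \qed

\section{Proof of Lemma~\ref{lem:estimation}}

Note that $I\le\rho/4$. If $\rho s<2$, the claimed tail bound exceeds $1$. Assume that $\rho s\ge2$, so that $N\ge\rho s/4$. With periodic timing, the segment contains at least $\lfloor\rho s\rfloor\ge N+1$ refreshes. With Poisson timing, it contains at most $N$ refreshes with probability at most $e^{-\rho s/8}\le e^{-sI/2}$, by the Chernoff bound.

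Imagine that the refreshes continue beyond the segment. The first $N$ bits are then independent with mean $p$. As a function of $\log\xi$, $\logit p$ has slope $-1$ under Poisson timing and $-u/(1-e^{-u})\le-1$ under periodic timing. Clipping does not increase the error. So, if $N$ intervals are available, $\varepsilon\ge x$ implies $|\logit\widehat p-\logit p|\ge x$.

Let $\logit q=\logit p\pm x$. The Bernoulli divergence $\kl(q,p)$ is a Bregman divergence of $G(z)=\log(1+e^z)$ between the two logits. Since $G''(\logit p)=p(1-p)$, $|(\log G'')'|\le1$ and $x\le1$, we get $\kl(q,p)\ge x^2p(1-p)/(2e)$. By the Chernoff bound, each of the two deviations has probability at most
\[
e^{-N\kl(q,p)}\le e^{-sIx^2/(8e)}\le e^{-sIx^2/22}.
\]
Adding the three probabilities gives the tail bound, and integrating it gives the second moment. \qed

\section{Proof of Lemma~\ref{lem:sensitivity}}

Let $H_i(\rho)=f_i(\rho;\xi_i)-f_i(\rho;\hxi_i)$. Since $F(\bsrho;\bhxi)\le F(\bhrho;\bhxi)$,
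\[
\err\le\sum_i\big(H_i(\srho_i)-H_i(\hrho_i)\big).
\]
Only the pages with $\hrho_i\ne\srho_i$ contribute, and the sums below range over them.

The function $H_i$ has constant sign. Moreover $|H_i|\le\zeta_i\min\{1,\varepsilon_i\}$, because $0\le x\phi'(x)\le\phi(x)\le1$. The $i$th term is thus at most $\zeta_i\min\{1,\varepsilon_i\}$, which proves the first claim for $\alpha=1$.

If $\varepsilon_i\le1$, Lemma~\ref{lem:price} gives $|H_i'|\le(e^{\varepsilon_i}-1)f_i'\le2\varepsilon_if_i'$. The $i$th term is then at most $2\varepsilon_ib_i$, which proves the second claim.

For $\alpha=2$, first-order optimality and a direct calculation give
\[
\ell_i(\hrho_i)\ge f_i(\srho_i)+f_i'(\srho_i)(\hrho_i-\srho_i)-f_i(\hrho_i)
=\frac{\zeta_i\xi_i(\hrho_i-\srho_i)^2}{(\xi_i+\srho_i)^2(\xi_i+\hrho_i)}\ge\frac{b_i^2}{\zeta_i}.
\]
Hence $\sum_ib_i^2/\zeta_i\le\err$. Using $2\varepsilon_ib_i\le2\zeta_i\varepsilon_i^2+b_i^2/(2\zeta_i)$, we obtain
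\[
\err\le2\sum_{\varepsilon_i\le1}\zeta_i\varepsilon_i^2+\sum_{\varepsilon_i>1}\zeta_i+\frac{\err}2,
\]
and the claim follows by rearranging. \qed

\section{Proof of Lemma~\ref{lem:refine}}

By Lemma~\ref{lem:price}, all points of $\cB$ have the same active pages. The other pages have $\hrho_i=\srho_i=0$ and can be ignored. Let page $i$ be active, and let $\rho$ lie between $\srho_i(\bxi)$ and $\srho_i(\bxi'')$ for some $\bxi''\in\cB$. Parts (i) and (ii) of Lemma~\ref{lem:price} and the monotonicity of $f_i'$ give
\begin{equation}\label{eq:local}
e^{-\gamma/2}\lambda\le f_i'(\rho;\xi_i)\le e^{\gamma/2}\lambda,\qquad\text{and hence}\qquad1-\phi'(\rho/\xi_i)\ge1-e^{\gamma/2-g_i}\ge\frac\gamma3 .
\end{equation}
In particular, this applies to the rate $\srho_i(\bxi^0)$ at which the data are collected.

\emph{Poisson setting.} Here $\phi'(\rho/\xi_i)=(1-p)^2$, so \eqref{eq:local} gives $p\ge\gamma/6$ and $I\ge a\gamma^2/36$. Lemmas~\ref{lem:estimation} and~\ref{lem:sensitivity} finish the proof.

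\emph{Periodic setting.} Let $u_0>0$ solve $(1+u_0)e^{-u_0}=\gamma/3$. By \eqref{eq:derivs} and \eqref{eq:local}, $u=\xi_i/\rho\le u_0$. Then \eqref{eq:info} gives
\begin{equation}\label{eq:Ilow}
I\ge\frac{a\gamma}{3(1+u_0)^2}.
\end{equation}

Next we bound the curvature. Since $\phi'\le\min\{1,u^2/2\}$, we have $(\phi')^2\le\min\{1,u^3\}$, and so $-\phi''/(\phi')^2\ge(1+u)^3e^{-u}/8$. The function $(1+u)^3e^{-u}$ is unimodal, equals $1$ at $0$, and stays below $4$. On $[0,u_0]$ it is therefore at least a quarter of its value at $u_0$. It follows that
\[
-f_i''(\rho)\ge\frac{(1+u_0)^2\gamma}{96\,\zeta_i}\,f_i'(\rho)^2 .
\]
By \eqref{eq:local}, $f_i'(\rho)^2\ge\lambda^2/e$ and $b_i^2\le e\lambda^2(\hrho_i-\srho_i)^2$. Taylor's theorem now gives $\ell_i(\hrho_i)\ge\kappa b_i^2/\zeta_i$, where $\kappa=(1+u_0)^2\gamma/(192e^2)$. By Lemma~\ref{lem:sensitivity} and the Cauchy--Schwarz inequality,
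\[
\err\le2\sum_i\varepsilon_ib_i\le2\Big(\sum_i\zeta_i\varepsilon_i^2\Big)^{1/2}\Big(\frac{\err}\kappa\Big)^{1/2},
\]
where the sums range over the active pages. Thus $\err\le4\kappa^{-1}\sum_i\zeta_i\varepsilon_i^2$. We take expectations using Lemma~\ref{lem:estimation} and \eqref{eq:Ilow}. The factors $(1+u_0)^2$ cancel, which leaves the stated bound. \qed

\section{Proof of Lemma~\ref{lem:twopoint}}

If $\srho_i(\bxi')$ were $0$, the two instances would have the same optimum and the same price. This is impossible, since $\zeta_i/\xi_i'=e^{\theta+g_i}\lambda>\lambda$.

\emph{Reduction to testing.} In the periodic setting, let $D=TF^\star-mU$ and $X=N_i/T$. In the Poisson setting, let
\[
D=S(T)+\E\int_0^T\big(F^\star-F(\brho(t))\big)dt,\qquad X=\frac1T\int_0^T\rho_i(t)\,dt,
\]
where we may assume that $S(T)$ is finite. Under either instance,
\begin{equation}\label{eq:D}
T\,\E\ell_i(X)\le D\le CQ .
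\end{equation}
The first inequality follows from \eqref{eq:dual} in the periodic setting, and from Jensen's inequality in the Poisson setting. In the periodic setting, the second is Lemma~\ref{lem:utility}(ii). In the Poisson setting, summing \eqref{eq:dynkin} over the phases gives $mU\le\E\int_0^TF(\brho(t))\,dt+m\zb S(T)/a$. With Lemma~\ref{lem:utility}(ii) and $S(T)\ge1$, this yields $Q\ge(D-S(T))/m+\zb S(T)/a$.

The function $\ell_i(\cdot;\bxi)$ is increasing, and $\ell_i(\cdot;\bxi')$ is decreasing on $[0,x]$. By \eqref{eq:D},
\[
D(\bxi)+D(\bxi')\ge T\min\{\ell_i(x;\bxi),\ell_i(x;\bxi')\}\,\big(\prob_{\bxi}(X>x)+\prob_{\bxi'}(X\le x)\big).
\]
Let $\KL$ be the divergence of the law of the history up to $T$ under $\bxi$ from its law under $\bxi'$. By the Bretagnolle--Huber inequality \citep[Theorem 14.2]{lattimore}, the two probabilities add up to at least $\frac12e^{-\KL}$. It remains to show that $\KL\le C\psi(\theta)D(\bxi)$.

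\emph{The divergence.} The internal randomness has the same law under both instances, and the number of refreshes up to $T$ is a stopping time with finite mean. By the chain rule,
\[
\KL=\E_{\bxi}\sum_w\kl(e^{-\xi_iw},e^{-\xi_i'w}),
\]
where $w$ ranges over the intervals between refreshes of page $i$ that are completed by $T$. Put $u=\xi_i'w$. We have $e^{-u}-e^{-\xi_iw}\le(e^\theta-1)ue^{-u}$ and $e^\theta-1\le\theta/a$. Together with $\kl(p,q)\le(p-q)^2/(q(1-q))$, these give
\begin{equation}\label{eq:kl}
\kl(e^{-\xi_iw},e^{-\xi_i'w})\le(\theta/a)^2\,u(1+u)e^{-u}.
\end{equation}

\emph{Poisson setting.} The right-hand side of \eqref{eq:kl} is at most $C\theta^2e^{-\beta w}$, where $\beta=a/2$. We use the compensation formula, and then \eqref{eq:dynkin} in each phase:
\[
\E\sum_we^{-\beta w}=\E\int_0^T\rho_i(t)e^{-\beta A_i(t)}dt\le\frac1\beta\,\E\int_0^T\rho_i(t)^2dt+S(T).
\]
Since $\srho_i(\bxi)=0$ and $-f_i''\ge c$ on $[0,R]$, we have $F^\star-F(\brho)\ge\ell_i(\rho_i)\ge c\rho_i^2$. The last display is therefore at most $CD(\bxi)$.

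\emph{Periodic setting.} Let $\Lambda=\max\{2,\log(1/\theta)\}$. If $u\le\Lambda$, then $e^{-u}=e^{-\xi_iw}e^{(e^\theta-1)u}\le Ce^{-\xi_iw}$, because $\theta\Lambda\le C$. If $u>\Lambda$, then
\[
u(1+u)e^{-u}\le2\Lambda^2e^{-\Lambda}\le2\Lambda^2\theta\le6\Lambda^2|g_i|.
\]
In both cases, \eqref{eq:kl} is at most $C\psi(\theta)(|g_i|+e^{-\xi_iw})$. On the other hand, all brackets in \eqref{eq:dual} are non-negative, and the $i$th one equals
\[
\lambda N_i-V_i=\sum_k\big(\lambda-v_i+v_ie^{-\xi_iw_k}\big)\ge v_i\sum_k\big(|g_i|+e^{-\xi_iw_k}\big).
\]
Hence $\KL\le C\psi(\theta)D(\bxi)$. \qed

\section{Proof of Theorem~\ref{thm:minimax}(ii)}\label{app:sharp}

The policy examines the pages near the threshold by pairs of refreshes which are of order $\log T$ apart. The information in such a pair exceeds its cost by a factor of order $\log^2T$. Throughout, $T$ is large, $L=\log T$ and $\eta=T^{-1/12}$. All constants are uniform in $\bxi$.

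\xhdr{Classifying the pages} Make a sweep of size $\sqrt T$, and let $\cB=\cB(\eta/8)$. Call page $i$ \emph{low} if $g_i(\btxi)<-\eta$, \emph{high} if $g_i(\btxi)>\eta$, and \emph{borderline} otherwise. For any $\bhxi\in\cB$, Lemma~\ref{lem:price} gives $|g_i(\bhxi)-g_i(\btxi)|\le\eta/4$. Low pages therefore have $\hrho_i=0$. A page with $\hrho_i>0$ satisfies
\begin{equation}\label{eq:uhat}
(1+\widehat u)e^{-\widehat u}=1-e^{-g_i(\bhxi)},\qquad\widehat u=\hxi_i/\hrho_i .
\end{equation}
For a borderline page this is at most $2\eta$, which forces $\widehat u\ge1$ and then $e^{-\widehat u}\le\eta$. Thus every borderline page has
\begin{equation}\label{eq:small}
\hrho_i\le\frac1{w_i}\le\frac{12}L,\qquad\text{where }w_i=\frac{\log(1/\eta)}{\hxi_i}.
\end{equation}
Since $\eta L\to0$, we also have
\begin{equation}\label{eq:peta}
\eta/2\le e^{-\xi_i''w_i}\le2\eta\qquad\text{for all }\bxi''\in\cB .
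\end{equation}

\xhdr{The blocks} Divide the remaining time exactly into blocks of lengths $t_0,2t_0,4t_0,\dots$, with $t_0\in[\sqrt T,3\sqrt T]$. Each block starts with an estimate $\bhxi\in\cB$, which is $\btxi$ for the first block. For a block of length $t$, put
\[
N=\lceil t^{2/3}L^{-4/3}/\eta\rceil,\qquad\mu=(2N+2)/t .
\]
Since $t^{-1/3}\le\eta^2$, we have $\mu\le\eta$. We obtain $\brho$ from $\bhrho$ by raising each borderline rate below $\mu$ to $\mu$. The bandwidth is taken from a page with the largest rate, which we call the donor. By \eqref{eq:small}, the donor is high, and it keeps a rate of at least $R/(2m)$. Borderline pages still have $\rho_i\le1/w_i$.

High pages follow $\rho_i$ periodically, and their next estimates are those of Lemma~\ref{lem:estimation}, clipped to $\cB$. A borderline page first receives $N$ pairs of refreshes, at the times
\[
\frac{2(k+\omega)}{\rho_i}\quad\text{and}\quad\frac{2(k+\omega)}{\rho_i}+w_i,\qquad k=0,\dots,N-1,
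\]
measured from the start of the block, where $\omega$ is uniform on $[0,1)$. From time $(2N+2)/\rho_i\le t$ on, it follows $\rho_i$ periodically. Its next estimate is $-w_i^{-1}\log\widehat p$, clipped to $\cB$, where $\widehat p$ is the fraction of pairs that contain no change. Low pages keep their estimates. Given the past, the mean density of refreshes of page $i$ is at most $\rho_i$ throughout the block. The policy is therefore admissible.

We measure the loss against $F^\star$ per unit of time, which suffices by Lemma~\ref{lem:utility}(ii). The sweep and the first block lose $O(\sqrt T)$. The terms $\zeta_i/a$ of Lemma~\ref{lem:utility}(i) add up to $O(L)$. By \eqref{eq:sweep}, the event $\bxi\notin\cB$ has probability at most $3me^{-T^{1/3}/64}$ and contributes $o(1)$. Assume from now on that $\bxi\in\cB$.

\xhdr{Cost of exploration} By Lemma~\ref{lem:price}, the donor has $f_i'(\hrho_i)=\lambda+O(\eta)$, and each borderline page has $f_i'(0)=\lambda+O(\eta)$. The derivatives $f_i''$ are bounded and $\mu\le\eta$. All marginal utilities involved in the transfer of bandwidth are thus $\lambda+O(\eta)$, and
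\[
t\,\big(F(\bhrho)-F(\brho)\big)=O(t\mu\eta)=O(N\eta).
\]
Within the first $(2N+2)/\rho_i$ units of time, each of the $2N$ paired refreshes is followed by at least $w_i$ units without another refresh. These refreshes earn at least $2Nv_i(1-2\eta)$, by \eqref{eq:peta}. Since $f_i(\rho_i)\le v_i\rho_i$, this falls short of $f_i(\rho_i)(2N+2)/\rho_i$ by $O(1+N\eta)$. Altogether, exploration costs $O(t^{2/3}L^{-4/3})$ in the block.

\xhdr{Cost of estimation errors} The estimate from a block of length $t$ is used for time $2t$, and $\err\le2\sum_i\varepsilon_ib_i$ by Lemma~\ref{lem:sensitivity}. Low pages have $b_i=0$.

Borderline pages have $b_i\le C/L$, by \eqref{eq:small} applied to both $\bxi$ and the estimate. By \eqref{eq:peta}, $\widehat p$ has variance at most $2\eta/N$, and the map $\xi\mapsto e^{-\xi w_i}$ has slope at least $w_i\eta/2$ in absolute value on the clipping interval. Hence
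\[
\E\varepsilon_i\le\frac{C}{L\sqrt{N\eta}}\le Ct^{-1/3}L^{-1/3},
\]
and these pages cost $O(t^{2/3}L^{-4/3})$.

High pages have $b_i\le\zeta_i$. The donor has $I\ge c$. For any other high page, \eqref{eq:uhat} is at least $\eta/2$, so $\widehat u\le2\log(1/\eta)$ and $\xi_i/\rho_i\le\frac52\log(1/\eta)$. By \eqref{eq:info}, $I\ge c\eta^3=cT^{-1/4}$. Lemma~\ref{lem:estimation} gives $\E\varepsilon_i\le CT^{1/8}/\sqrt t$, so these pages cost $O(T^{1/8}\sqrt t)$.

The lengths $t$ double and are at most $T$. The total loss is therefore $O(T^{2/3}L^{-4/3}+T^{5/8})=O(M_T)$. \qed

\end{document}
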